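# Survey Data Integration without Ignorability: Identification and Root-$n$ Estimation of Distribution Functions and Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Poverty rates and health percentiles are increasingly estimated from nonprobability samples, in which participation may depend on the very outcome being measured. Existing corrections typically need an instrument or a parametric model. We show that the location–scale model behind residual-based estimation can replace both. Let $Y=m(X)+\nu(X)\epsilon$, where $\epsilon$ is independent of $X$ and has density $g$, and let units participate with probability $a(X)b(Y)$. All five functions $m,\nu,g,a,b$ are unknown, and a probability sample supplies covariates only. We prove that the population distribution of $Y$ is identified whenever $g$ is not normal and the points $(m(x),\nu(x))$ do not lie on a straight line. For smooth outcome models, we construct root-$n$ consistent, asymptotically normal estimators of the distribution function and its quantiles, with consistent variance estimators. The selection functions need only be measurable and bounded away from zero and infinity. The two conditions are also necessary for locally uniform root-$n$ estimation. With normal errors or constant variance, no polynomial rate is attainable.

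## 1 Introduction

Many quantities reported by surveys, such as the share of households below an income threshold, are features of a distribution. Suppose that a finite population $\mathcal U$ of size $N$ is observed through a probability sample $\mathcal A$, which records covariates $X$, and a nonprobability sample $\mathcal B$, which records $X$ and an outcome $Y$. The targets are the cumulative distribution function (CDF) and its quantiles,

$$
F_N(t)=\frac1N\sum_{u\in\mathcal U}\mathbb 1(Y_u\le t),\qquad T_N(\tau)=\inf\{t:F_N(t)\ge\tau\}.
$$

Most methods for this setting assume that selection into $\mathcal B$ is ignorable. This is true of the mass imputation estimators of the mean in Kim et al. (2021) and Chen et al. (2022). For the CDF, Flood and Mostafa (2024) adapted the estimator of Chambers and Dunstan (1986). They fit a parametric regression with known scale function to $\mathcal B$ and combine its residuals with the covariates in $\mathcal A$. In their simulations, coverage deteriorates sharply when selection depends on $Y$. They leave open both nonparametric regression and the combined effect of misspecification and nonignorable selection.

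Methods for nonignorable samples impose other restrictions. Liu et al. (2024) use parametric models for participation and for the outcome. Lee et al. (2026) allow an unknown covariate effect on participation, but require a linear outcome effect and an instrument, that is, a covariate excluded from selection. The wider literature relies on instruments (Tang et al., 2003; D'Haultfœuille, 2010) or on parametric outcome laws (Miao et al., 2016).

Three lines of work are closest to ours. D'Haultfœuille and Maurel (2013) identify a location–scale model without an instrument, assuming that selection becomes independent of $X$ as $Y\to\infty$. Zhang et al. (2016) study identification of constant-variance additive noise models when selection depends on $Y$ alone, and non-normality plays a role there too. The pairwise likelihood of Kalbfleisch (1978) and Liang and Qin (2000) eliminates selection probabilities of the form $a(x)b(y)$, and has been used to estimate finite-dimensional regression parameters (Chan, 2013; Zhao and Shao, 2017). Heteroscedasticity has also served in place of an instrument in simultaneous equations (Klein and Vella, 2010).

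We address both questions left by Flood and Mostafa (2024) at once. The regression function, the scale function and the error law are nonparametric. Participation may depend on every covariate and on the outcome through unknown factors. We determine exactly when the CDF can be estimated at the parametric rate: **the errors must be non-normal, and the functions $1,m,\nu$ must be linearly independent.** Under these conditions the pairwise likelihood, which uses only the odds ratios between $X$ and $Y$, determines the entire conditional distribution. It does so stably, so no ill-posed inverse problem arises.

Section 2 gives the model. Section 3 presents the identification theorem, the estimators and the converse. Section 4 discusses the scope of the results, and the Appendix contains the proofs.

## 2 Background and Preliminaries

Let $(X_u,Y_u,\delta_u)$, $u\in\mathcal U$, be independent and identically distributed (i.i.d.), with $X$ taking values in $\mathcal X=[0,1]^p$. The nonprobability sample is $\mathcal B=\{u:\delta_u=1\}$ and has size $n_B$. The probability sample has size $n_A$ and positive design weights $d_i$. For a function $z$ on $\mathcal X$, write

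$$
\widehat E_{\mathcal A}z=\sum_{i\in\mathcal A}d_iz(X_i)\Big/\sum_{i\in\mathcal A}d_i .
$$

*Table 1. Observed variables.*

| Sample | $d$ | $X$ | $Y$ |
|---|---|---|---|
| $\mathcal A$ | yes | yes | no |
| $\mathcal B$ | no | yes | yes |

The superpopulation model is

$$
Y=m(X)+\nu(X)\epsilon,\qquad \epsilon\text{ independent of }X, \tag{1}
$$

where $\nu>0$, and $\epsilon$ has CDF $G$ and a positive density $g\propto e^{\varphi}$ on $\mathbb R$. Put $\alpha=1/\nu$ and $\beta=-m/\nu$, so that the residual at $(x,y)$ is $e=\alpha(x)y+\beta(x)$. The conditional density of $Y$ and its superpopulation CDF are

$$
f(y\mid x)=\alpha(x)g(e),\qquad F(t)=E\,G\{R_t(X)\},\qquad R_t=\alpha t+\beta .
$$

The representation (1) is unique up to an increasing affine change of $\epsilon$. We fix this choice, and the additive constant in $\varphi$, by

$$
\int_{\mathcal X}\alpha=1,\qquad\int_{\mathcal X}\beta=0,\qquad\int_0^1\varphi=0. \tag{2}
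$$

The outcome model is then indexed by $\eta=(\alpha,\beta,\varphi)$. Two conditions govern the results.

**Definition 1 (Separability Condition).** Selection is *separable* if
$$\pi(x,y):=\Pr(\delta=1\mid X=x,Y=y)=a(x)b(y)$$
for positive measurable functions $a$ and $b$.

Ignorability with positivity is the case of constant $b$, and selection on the outcome alone is the case of constant $a$. Some restriction on $\pi$ is unavoidable, because multiplying $g$ by a function of $e$ and dividing $\pi$ by the same function changes nothing observable.

**Definition 2 (Nondegeneracy Condition).** The outcome model is *nondegenerate* if $g$ is not a normal density and $1,m,\nu$ are linearly independent on $\mathcal X$.

This definition does not depend on how $\epsilon$ is standardized. When $\epsilon$ has finite variance, its second part says that the pairs (conditional mean, conditional standard deviation) do not lie on a line. It holds, for example, in the ratio model, where the mean and the variance are both proportional to a varying size measure.

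## 3 Proposed Estimators and Asymptotic Results

### 3.1 Identification

**Theorem 1.** *Consider two specifications of model (1) with separable selection. In both, suppose that $X$ has a positive density and that $m,\nu,\varphi$ are twice continuously differentiable. Suppose that they give the same law of $(X,Y)$ conditional on $\delta=1$. If one of them is nondegenerate, then they have the same $f(y\mid x)$, and their functions $b$ agree almost everywhere up to a constant factor.*

Thus $\mathcal B$ identifies the conditional distribution of $Y$, and $\mathcal A$ then identifies $F$. The reason is that $b$ acts at fixed values of $y$, whereas the features of $g$ shift and stretch with $x$. No assumption is made about the behaviour of $b$ at infinity.

Neither part of Definition 2 can be omitted. For small $\lambda>0$, multiplying normal conditional densities by $e^{\lambda y^2}$ and renormalizing gives another normal model, and $b$ can absorb the factor $e^{-\lambda y^2}$. The same happens with $e^{\lambda y^4}$ when $m\equiv0$ and $g(e)\propto\exp(-e^4)$.

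### 3.2 Residual-based CDF Estimator

For a function $v(x,y)$, define the double difference

$$
\Delta v=v(x_1,y_1)+v(x_2,y_2)-v(x_1,y_2)-v(x_2,y_1).
$$

Let $\ell_\eta(x,y)=\varphi\{\alpha(x)y+\beta(x)\}$ and $\sigma(r)=1/(1+e^{-r})$. Take two units of $\mathcal B$, and condition on their covariates and on the unordered pair of their outcomes. Under separability, the observed matching has probability $\sigma(\Delta\ell_\eta)$, which involves neither $a$ nor $b$.

A *direction* is a triple $\xi=(\dot\alpha,\dot\beta,\psi)$ with $\int\dot\alpha=\int\dot\beta=\int_0^1\psi=0$. The derivative of $\ell_\eta$ in this direction is

$$
\dot\ell_{\eta,\xi}(x,y)=\psi(e)+\varphi'(e)\{\dot\alpha(x)y+\dot\beta(x)\}.
$$

Fix $s=10p$ and $M>1$. Let $\mathcal H(M)$ consist of all $\eta$ satisfying (2) and the following bounds, with derivatives of order $s$ understood weakly:

- $\alpha\ge1/M$, and $\alpha$, $\beta$ and their derivatives up to order $s$ are bounded by $M$;
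- $|\varphi'(0)|\le M$ and $|\varphi^{(j)}|\le M$ for $2\le j\le s$;
- $\operatorname{sign}(e)\varphi'(e)\le-1/M$ for $|e|\ge M$.

This class is compact under locally uniform convergence, which within the class implies convergence of derivatives up to order $s-1$. Logistic, skew-normal and finite normal mixture errors satisfy the bounds for large $M$.

Write $n=n_B$. Split $\mathcal B$ at random into $\mathcal B_0$, of size $\lceil n/\log n\rceil$, and $\mathcal B_1$, of size $n_1$. Let $\mathbb U$ denote the average over pairs of distinct units in $\mathcal B_1$.

**Step 1 (pilot).** Let $\tilde\eta$ maximize over $\mathcal H(M)$ the sum of $\log\sigma(\Delta\ell_\eta)$ over pairs in $\mathcal B_0$. Put $\tilde\Lambda=\Delta\ell_{\tilde\eta}$ and
$$J=\{e:\tilde\varphi(e)\ge-0.52\log n\}.$$
For large $n$, this is an interval containing $[0,1]$. A pair is *retained* if all four residuals $\tilde\alpha(x_i)y_j+\tilde\beta(x_i)$, $i,j\in\{1,2\}$, lie in $J$.

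**Step 2 (linear update).** Let $w$ be the largest power of $1/2$ not exceeding $n^{-0.52/s}$. Divide $\mathcal X$ into cubes of side $w$, and $J$ into equal intervals of length between $w/2$ and $w$. Let $\mathcal S$ be the space of directions whose components are piecewise polynomials of degree less than $s$ on these partitions. Set $D(\xi)=\Delta\dot\ell_{\tilde\eta,\xi}$ on retained pairs, and $D(\xi)=0$ otherwise. Find $\hat\xi\in\mathcal S$ from the linear equations

$$
\mathbb U\{\sigma'(\tilde\Lambda)D(\hat\xi)D(\xi)\}=\mathbb U\{\sigma(-\tilde\Lambda)D(\xi)\},\qquad\xi\in\mathcal S, \tag{3}
$$

and put $\hat\eta=\tilde\eta+\hat\xi$.

**Step 3 (integration).** Let $\hat g$ be the density on $J$ proportional to $e^{\hat\varphi}$, and let $\widehat G$ be its CDF. With $\widehat R_t=\hat\alpha t+\hat\beta$, define

$$
\widehat F(t)=\widehat E_{\mathcal A}\,\widehat G(\widehat R_t). \tag{4}
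$$

With probability tending to one, these steps are well defined and $\hat\alpha>0$, so that $\widehat F$ is a continuous CDF. Otherwise any default may be used. The estimator has the form used by Flood and Mostafa (2024), but it learns the residual distribution from the matching of outcomes to covariates.

### 3.3 Asymptotic Results

Limits are taken as $N\to\infty$. The outcome model and the selection mechanism may both vary with $N$.

**Assumption 1.** The density of $X$ is fixed and bounded away from zero and infinity. The true parameters $\eta_N\in\mathcal H(M)$ converge to some $\eta_0$.

**Assumption 2.** The selection probability is $\kappa_Na_N(x)b_N(y)$, where $N\kappa_N\to\infty$, and $a_N,b_N$ are measurable with values in $[1/M,M]$.

**Assumption 3.** The design of $\mathcal A$ depends on the population only through $X_1,\dots,X_N$. Its size is nonrandom, and $n_B=O_P(n_A^4)$.

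- **3A.** For every bounded $z$, $E\{\widehat E_{\mathcal A}z-Ez(X)\}^2\le C\|z\|_\infty^2/n_A$.
- **3B.** Let $z$ be continuous and nonconstant. Given the population and $\mathcal B$, the law of $\sqrt{n_A}\{\widehat E_{\mathcal A}z-N^{-1}\sum_uz(X_u)\}$ converges in probability to $N(0,V_A(z))$, with $V_A(z)>0$. There is a consistent estimator $\widehat V_A(z)$ that is a nonnegative quadratic form in $z$, bounded by $C\|z\|_\infty^2$.

Assumption 1 makes the results locally uniform in the outcome model. Assumption 2 allows any sequence of bounded selection functions, however irregular. Assumption 3 collects standard design conditions. Parts 3A and 3B hold, for example, under simple random sampling when $n_A/N$ converges to a limit below one.

The key to the parametric rate is a quantitative version of Theorem 1. For an interval $J$, put $e_{ij}=\alpha(x_i)y_j+\beta(x_i)$ and define

$$
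\|\xi\|_{\eta,J}^2=\int_{\mathcal X}(\dot\alpha^2+\dot\beta^2)+\int_J\psi^2g,
$$

$$
I_{\eta,J}(\xi)=\int_{\{\text{all }e_{ij}\in J\}}\min\{g(e_{11})g(e_{22}),\,g(e_{12})g(e_{21})\}\,(\Delta\dot\ell_{\eta,\xi})^2\,dx_1\,dy_1\,dx_2\,dy_2 .
$$

**Lemma 1.** *Let $\eta_0\in\mathcal H(M)$ be nondegenerate. There are constants $c,L_0>0$ and a neighbourhood of $\eta_0$ in $\mathcal H(M)$ on which*
$$I_{\eta,J}(\xi)\ge c\,\|\xi\|_{\eta,J}^2$$
*for every interval $J\supset[-L_0,L_0]$, including $\mathbb R$, and every direction of finite norm.*

Lemma 1 says that eliminating both selection functions costs only a constant factor in information.

To estimate the variance, define the linear functional

$$
\widehat L_t(\xi)=\widehat E_{\mathcal A}\Big[\hat g(\widehat R_t)(\dot\alpha t+\dot\beta)+\int_J\{\mathbb 1(e\le\widehat R_t)-\widehat G(\widehat R_t)\}\psi(e)\hat g(e)\,de\Big]. \tag{5}
$$

Let $\hat\xi_t\in\mathcal S$ solve (3) with its right side replaced by $\widehat L_t(\xi)$. Let $\widehat\Psi_{ij}$ be the value of $\sigma(-\tilde\Lambda)D(\hat\xi_t)$ at units $i,j$. Set

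$$
\widehat V_B(t)=\frac4{n_1}\sum_{i\in\mathcal B_1}\Big(\frac1{n_1-1}\sum_{j\in\mathcal B_1,\,j\ne i}\widehat\Psi_{ij}\Big)^2,\qquad
\widehat V(t)=\frac{\widehat V_A\{\widehat G(\widehat R_t)\}}{n_A}+\frac{\widehat V_B(t)}{n_1}.
$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $\eta_0$ is nondegenerate. Let $t$ be fixed, or vary along a convergent sequence. Then*

$$
\widehat F(t)=\widehat E_{\mathcal A}G(R_t)+\frac1{n_1}\sum_{j\in\mathcal B_1}\zeta(X_j,Y_j)+o_P(n_A^{-1/2}+n_B^{-1/2}). \tag{6}
$$

*Given the selection indicators and $\mathcal B_0$, the summands are i.i.d. with mean zero. With probability tending to one, their variance is bounded away from zero and infinity. In particular,*
$$\widehat F(t)-F_N(t)=O_P(n_A^{-1/2}+n_B^{-1/2}).$$
*If also $\min(n_A,n_B)/N\to0$ in probability, then*

$$
\frac{\widehat F(t)-F_N(t)}{\widehat V(t)^{1/2}}\xrightarrow{d}N(0,1).
$$

The rate is the one available under ignorability with a parametric regression. Because $a_N$ and $b_N$ are arbitrary, the resulting confidence intervals are asymptotically valid uniformly over the selection functions in Assumption 2.

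The theorem also covers additive logistic participation with a small sampling fraction. Replacing $\pi$ by $\pi/(1+\pi)$ changes the law of the population by $O(N\kappa_N^3)$ in squared Hellinger distance. The conclusions therefore persist when $N\kappa_N^3\to0$.

### 3.4 Quantile Estimation

Define $\widehat T(\tau)=\inf\{t:\widehat F(t)\ge\tau\}$ and $\hat f(t)=\widehat E_{\mathcal A}\{\hat\alpha\,\hat g(\widehat R_t)\}$.

**Theorem 3.** *Under all the conditions of Theorem 2, for each $\tau\in(0,1)$,*

$$
\frac{\hat f\{\widehat T(\tau)\}\,\{\widehat T(\tau)-T_N(\tau)\}}{\widehat V\{\widehat T(\tau)\}^{1/2}}\xrightarrow{d}N(0,1).
$$

The density estimate is the derivative of (4), so quantile intervals require no further smoothing.

### 3.5 Degenerate Models

We now show that no other estimator can avoid the nondegeneracy condition.

**Theorem 4.** *Let $\eta_0\in\mathcal H(M')$, with $M'<M$, be degenerate. Consider the baseline with outcome model $\eta_0$ and constant selection probability $\kappa_N\le1/2$, where $\bar n=N\kappa_N\to\infty$. There is an alternative satisfying Assumptions 1 and 2, with $\eta_N\to\eta_0$ and $a_N,b_N\to1$ uniformly, that has the following properties.*

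1. *The total variation distance between the two laws of the data tends to zero, even if $X_1,\dots,X_N$ are all observed.*
2. *For each $t$, the two values of $F(t)$ eventually differ by at least $c_t\lambda_N$, where $c_t>0$ and*

$$
\lambda_N=\begin{cases}(\log\bar n)^{-2},&\text{if }g\text{ is normal or }\nu\text{ is constant},\\[2pt] \bar n^{-s/(2s+1)}/\log\bar n,&\text{otherwise.}\end{cases}
$$

*Consequently, no estimator of $F_N(t)$ has error $o_P(\lambda_N)$ under both sequences.*

In both cases $\sqrt{\bar n}\,\lambda_N\to\infty$. Theorems 2 and 4 together give the characterization announced in the Introduction.

## 4 Discussion

The independence of errors and covariates was introduced into CDF estimation to gain efficiency. Our results show that it can also remove nonignorable selection bias, without an instrument and without a parametric form for any component. The exceptions include the most familiar working model, with normal errors and constant variance. There, a correction must draw on further information, such as an exclusion restriction.

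The method relies on error independence and separability, and it is not robust to their failure. The constant in Lemma 1 depends on the model, so intervals can be wide near a degenerate case. The estimator requires a smoothness bound $M$ and a pilot that solves a nonconvex problem. We have not optimized the order $s=10p$, and we make no claim of semiparametric efficiency. Finite-sample performance remains to be studied.

## Appendix: Proofs

The letters $c,C$ denote positive constants that do not depend on $N$, $a_N$ or $b_N$. A *singular point* of a function is a point at which it is not real analytic. The following lemma is used for both identification and stability.

**Lemma A1.** *Let $U,H\in C^1(\mathbb R)$. For $r$ in an open interval, suppose that*

$$
P_r(e)U(e)=Q_r(e)H\{m(r)+\nu(r)e\}+k(r),\qquad e\in\mathbb R. \tag{A1}
$$

*Here $P_r,Q_r$ are nonzero real polynomials of degree at most one. Their coefficients and $m,\nu,k$ are $C^1$ in $r$, with $\nu>0$ and $\nu'\ne0$. Then one of the following holds:*

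*(i) $U$ and $H$ are polynomials;*

*(ii) $U$ has exactly one singular point $e_0$, $H$ has exactly one singular point $y_0$, and $m(r)+\nu(r)e_0=y_0$ throughout the interval.*

***Proof.*** Choose $r$ near which the degrees of $P_r$ and $Q_r$ are constant. Put $v(e)=(m'+\nu'e)/\nu$, which has degree one. The operator $\partial_r-v\partial_e$ annihilates $H(m+\nu e)$, and hence annihilates $(PU-k)/Q$. Away from the zeros of $v,P,Q$, this gives $U'=\Phi_1U+\Phi_2$, where

$$
\Phi_1=\frac1v\Big(\frac{\partial_rP}P-\frac{\partial_rQ}Q\Big)-\frac{\partial_eP}P+\frac{\partial_eQ}Q,\qquad
\Phi_2=-\frac Q{vP}\,(\partial_r-v\partial_e)\frac kQ .
$$

These are rational functions of $e$ whose poles are all real. By the choice of $r$, $\Phi_1=O(1/|e|)$ at infinity. In particular, the singular set $\Sigma$ of $U$ is finite.

If a continuous function times a nonzero polynomial is analytic at a point, then so is the function. Hence (A1) shows that the singular set of $H$ equals $m(r)+\nu(r)\Sigma$ for every $r$. Since $\nu$ is not constant, $\Sigma$ has at most one point. If it has one, (ii) holds.

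If $\Sigma$ is empty, $U$ extends holomorphically to a neighbourhood of $\mathbb R$. The linear differential equation has no singularities in either open half-plane, so $U$ extends to an entire function. Gronwall's inequality along rays, with $\Phi_1=O(1/|e|)$, shows that $U$ has polynomial growth. Thus $U$ is a polynomial. By (A1), $H$ is rational with at most one pole, which is real. Continuity excludes this pole, so (i) holds. ∎

***Proof of Theorem 1.*** Mark the second specification with bars, and let the first be nondegenerate. Equality of the selected laws gives $\Delta(\log\bar f-\log f)=0$ almost everywhere, and hence everywhere. Therefore

$$
\bar\varphi(\rho e+\theta)=\varphi(e)+h(m+\nu e)+k(x),\qquad \rho=\bar\alpha\nu,\quad\theta=\bar\alpha m+\bar\beta, \tag{A2}
$$

for $C^2$ functions $h,k$. It suffices to show that $H=h'$ vanishes. Then $\bar f/f$ depends only on $x$, so it equals one, and the claim about $b$ follows.

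Suppose that $H\not\equiv0$. Differentiating (A2) in $e$ gives

$$
\rho\,\bar\varphi'(\rho e+\theta)=\varphi'(e)+\nu H(m+\nu e). \tag{A3}
$$

Since $\nu$ is not constant, there is a segment in $\mathcal X$ along which $\nu'\ne0$. Differentiate (A2) along it, and use (A3) to eliminate $\bar\varphi'$. This yields

$$
P\varphi'(e)=QH(m+\nu e)+k',\qquad P=(\rho'e+\theta')/\rho,\qquad Q=m'+\nu'e-\nu P.
$$

If one of $P,Q$ were the zero polynomial, the other would have degree one. Evaluation at its root would give $k'=0$, and then $H\equiv0$ or $\varphi'\equiv0$. Both are impossible, so Lemma A1 applies.

In case (ii), apply (A3) at a point of the segment. It shows that $\bar\varphi'$ has at most one singular point. If $m(x)+\nu(x)e_0\ne y_0$ at some $x\in\mathcal X$, the right side of (A3) would have two. Thus $m+\nu e_0\equiv y_0$, contrary to nondegeneracy.

In case (i), $\varphi$ and $\bar\varphi$ are polynomials. Their degrees $q,\bar q$ are even and their leading coefficients are negative. Non-normality gives $q\ge4$. By (A2), the coefficients of $y^j$, $j\ge1$, in

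$$
\varphi\{\alpha(y-m)\}-\bar\varphi\{\bar\alpha(y-\bar m)\}
$$

do not depend on $x$. If $\bar q<q$, this makes $\alpha$ constant. If $\bar q\ge q+2$, the top two coefficients make $\bar\alpha$ and $\bar m$ constant, and then $\alpha$ is constant again. Hence $\bar q=q$.

For the rest of the proof, drop (2) and standardize the errors so that

$$
-\varphi(e)=e^q+\binom q2c_2e^{q-2}-\binom q3c_3e^{q-3}+\cdots,
$$

and likewise for $\bar\varphi$. Up to numerical factors, the top four coefficients of $\varphi\{\alpha(y-m)\}$ are

$$
E_0=\alpha^q,\quad E_1=\alpha^qm,\quad E_2=\alpha^q(m^2+c_2\nu^2),\quad E_3=\alpha^q(m^3+3c_2\nu^2m+c_3\nu^3).
$$

The differences $\gamma_j=E_j-\bar E_j$, $0\le j\le3$, are constants.

*Case $\gamma_0=0$.* Here $\bar\nu=\nu$ and $m-\bar m=\gamma_1\nu^q$. If $\gamma_1=0$, then $\rho,\theta$ are constant and $P=0$, which was excluded. Otherwise,

$$
\gamma_1(m+\bar m)=\gamma_2-(c_2-\bar c_2)\nu^{2-q},
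$$

$$
\gamma_3=\tfrac14\gamma_1\{3(m+\bar m)^2+(m-\bar m)^2\}+3\nu^{2-q}(c_2m-\bar c_2\bar m)+(c_3-\bar c_3)\nu^{3-q}.
$$

After substituting for $m$ and $\bar m$, the last expression is a Laurent polynomial in $\nu$ with leading term $\gamma_1^3\nu^{2q}/4$. It cannot be constant while $\nu$ ranges over an interval.

*Case $\gamma_0\ne0$.* Translate $y$ so that $\gamma_1=0$, and put $\lambda=\alpha^qm=\bar\alpha^q\bar m$. The remaining equations are

$$
\lambda^2(\nu^q-\bar\nu^q)=S_2:=\gamma_2-c_2\alpha^{q-2}+\bar c_2\bar\alpha^{q-2},
$$

$$
\lambda\{S_2(\nu^q+\bar\nu^q)+3(c_2\nu^2-\bar c_2\bar\nu^2)\}=S_3:=\gamma_3-c_3\alpha^{q-3}+\bar c_3\bar\alpha^{q-3}.
$$

Eliminating $\lambda$ gives

$$
S_2\{S_2(\nu^q+\bar\nu^q)+3(c_2\nu^2-\bar c_2\bar\nu^2)\}^2=S_3^2(\nu^q-\bar\nu^q).
$$

This rational identity holds at infinitely many points of the irreducible complex curve $\alpha^q-\bar\alpha^q=\gamma_0$, so it holds on the whole curve. At a point with $\alpha=0$, the right side has a pole of order at most $q$. The left side has a pole of order $2q$ unless $S_2=0$ there.

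Hence $\gamma_2+\bar c_2\bar\alpha^{q-2}=0$ at every root of $\bar\alpha^q=-\gamma_0$. As $q\ge4$, the power $\bar\alpha^{q-2}$ takes at least two values at these roots, so $\gamma_2=\bar c_2=0$. By symmetry $c_2=0$. Thus $S_2\equiv0$. Since $\nu\ne\bar\nu$, we obtain $\lambda\equiv0$ and $m\equiv0$, contrary to nondegeneracy. ∎

***Proof of Lemma 1.*** We first record two facts about $\eta_0$.

**(F1)** The functions $1,\varphi'(e),e\varphi'(e)$ are linearly independent on $[-M,M]$. Indeed, $\varphi'$ changes sign there. A relation $(c_0+c_1e)\varphi'=c_2$ therefore forces $c_2=0$, and then $c_0=c_1=0$.

**(F2)** Each $e_0$ has a bounded neighbourhood $O$ with the following property. There is a smooth probability density $\chi$ on $\mathcal X$ such that, for every locally integrable $h$,

$$
\int h\{m(x)+\nu(x)e\}\chi(x)\,dx=\int\mathcal K(e,y)h(y)\,dy,\qquad e\in O,
$$

where $\mathcal K$ is $C^3$ and has bounded support in $y$. To see this, note that $m+\nu e_0$ is not constant. Take $\chi$ supported in a small ball where one of its partial derivatives does not vanish, and change variables in that coordinate. The same $O$ and $\chi$ work for all $\eta$ near $\eta_0$, with uniform bounds on $\mathcal K$ and its derivatives.

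*Step 1: uniqueness.* Let $\xi$ be a direction with $\dot\alpha,\dot\beta\in L^2$ and $\psi\in L^2_{\rm loc}$. We show that $\Delta\dot\ell_{\eta_0,\xi}=0$ implies $\xi=0$. With $\mu_0=\dot\alpha m+\dot\beta$ and $\mu_1=\dot\alpha\nu$, the hypothesis says that, almost everywhere,

$$
\psi(e)+\varphi'(e)\{\mu_0(x)+\mu_1(x)e\}=h\{m(x)+\nu(x)e\}+k(x) \tag{A4}
$$

for some $h\in L^2_{\rm loc}$ and $k\in L^2$.

Averaging (A4) as in (F2) shows that $\psi$ has a $C^3$ version. Fixing one suitable $x$ shows the same for $h$. By (F1), we can solve (A4) at three values of $e$ for $\mu_0,\mu_1,k$, so these also have $C^3$ versions. Then (A4) holds everywhere. With $H=h'$, its derivative along any segment is

$$
(\mu_0'+\mu_1'e)\varphi'(e)=(m'+\nu'e)H(m+\nu e)+k'. \tag{A5}
$$

Suppose that $H\not\equiv0$, and take a segment with $\nu'\ne0$. As in the preceding proof, $\mu_0'+\mu_1'e$ is a nonzero polynomial, so Lemma A1 applies. In case (i), boundedness of $\varphi''$ makes $g$ normal. In case (ii), equation (A4) on the segment shows that $\psi$ is analytic away from $e_0$. The same is then true of $h\{m(x)+\nu(x)\,\cdot\,\}$ for every $x$, so $m+\nu e_0\equiv y_0$. Both conclusions contradict nondegeneracy.

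Thus $H\equiv0$. By (A5) and (F1), $\mu_0$ and $\mu_1$ are constant. Since $\dot\alpha=\mu_1\alpha$ and $\dot\beta=\mu_0+\mu_1\beta$, the integral constraints give $\mu_0=\mu_1=0$. Then $\psi$ is constant, and hence zero.

*Step 2: weak limits.* Suppose that the lemma fails. Then there are $\eta_n\to\eta_0$, intervals $J_n\supset[-n,n]$ and directions $\xi_n$ with

$$
\|\xi_n\|_{\eta_n,J_n}=1,\qquad I_{\eta_n,J_n}(\xi_n)\to0.
$$

The densities $g_n$ are uniformly bounded below on compact sets. Along a subsequence, $\xi_n$ therefore converges weakly in $L^2\times L^2\times L^2_{\rm loc}$ to a direction $\xi$.

Write $v_n=\dot\ell_{\eta_n,\xi_n}$ and $e_n=\alpha_ny+\beta_n$. Changing variables from $y$ to $e_n$ shows that $v_n$ converges weakly in $L^2_{\rm loc}$ to $\dot\ell_{\eta_0,\xi}$. Also $\Delta v_n\to0$ strongly in $L^2_{\rm loc}$, so $\xi=0$ by Step 1. Averaging $\Delta v_n$ over $(x_2,y_2)\in\mathcal X\times[0,1]$ gives

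$$
v_n(x,y)-k_n(x)-h_n(y)\to0\quad\text{strongly in }L^2_{\rm loc}, \tag{A6}
$$

where $k_n=\int_0^1v_n\,dy$ and $h_n=\int(v_n-k_n)\,dx$ both converge weakly to zero.

*Step 3: strong local convergence.* This step is an elementary form of compensated compactness (Murat, 1978). Put

$$
\Gamma_n=\varphi_n'(e_n)(\dot\alpha_ny+\dot\beta_n)-k_n.
$$

By (A6), $\Gamma_n=h_n(y)-\psi_n(e_n)+o(1)$ in $L^2(\mathcal X\times[-L,L])$ for each $L$.

The inner product of $\Gamma_n$ with $h_n$ is a sum of three terms of the form $\iint\mathcal K_n(x,y)z_n(x)h_n(y)\,dx\,dy$. In each, $\mathcal K_n$ converges in $L^2$, $z_n$ converges weakly to zero, and $h_n$ is bounded in $L^2$. These terms tend to zero because Hilbert–Schmidt operators are compact. After the change of variables $y\mapsto e_n$, the same argument applies to the inner product with $\psi_n(e_n)$. Hence $\Gamma_n\to0$ strongly.

Take $L$ so large that $e_n(x,[-L,L])\supset[-M,M]$ for all $x$ and $n$. By (F1), the Gram matrices of $1,\varphi_n',e\varphi_n'$ on $[-M,M]$ have a positive definite limit. It follows that $\dot\alpha_n,\dot\beta_n,k_n\to0$ strongly.

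Now (A6) gives $\psi_n(e)-h_n(m_n+\nu_ne)\to0$ in $L^2_{\rm loc}(dx\,de)$. Averaging as in (F2) shows that $\psi_n$ differs by $o(1)$ in $L^2(O)$ from a bounded, uniformly Lipschitz sequence. It is thus relatively compact in $L^2(O)$. Its weak limit is zero, so $\psi_n\to0$ strongly in $L^2_{\rm loc}$.

*Step 4: tails.* Omit the index $n$. Since $\alpha_0$ is not constant, there are balls $O_1,O_2\subset\mathcal X$ and $\rho<1$ such that $\alpha(x_2)/\alpha(x_1)\le\rho$ for $x_i\in O_i$ and all large $n$. Restrict the integral $I_{\eta,J}$ to

$$
x_i\in O_i,\qquad y_2\in[0,1],\qquad e_{11}\in J,\qquad |e_{11}|\ge L.
$$

The residual $e_{21}$ is an affine function of $e_{11}$, with slope in $[M^{-2},\rho]$ and bounded intercept. For large $L$, it has the sign of $e_{11}$ and satisfies $M\le|e_{21}|\le\frac{1+\rho}2|e_{11}|$. Thus $e_{21}\in J$, and the tail condition gives

$$
g(e_{11})\le\exp(-cL)\,g(e_{21}).
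$$

Also $|e_{12}|,|e_{22}|\le2M$. The weight in $I_{\eta,J}$ is therefore at least $c\,g(e_{11})$ on this region.

Solve the expression for $\Delta\dot\ell_{\eta,\xi}$ for $\psi(e_{11})$, square it, and integrate against $g(e_{11})$. Using $|\varphi'(e)|\le M(1+|e|)$, we get

$$
\int_{J\setminus[-L,L]}\psi^2g\le C\,I_{\eta,J}(\xi)+C\exp(-cL)\int_J\psi^2g+C\int_{\mathcal X}(\dot\alpha^2+\dot\beta^2)+C\int_{-2M}^{2M}\psi^2,
$$

with $C$ independent of $L$. Fix $L$ with $C\exp(-cL)\le1/2$. Step 3 then gives $\int_{J_n}\psi_n^2g_n\to0$. Hence $\|\xi_n\|_{\eta_n,J_n}\to0$, a contradiction. ∎

***Proof of Theorem 2.*** Write $\eta=\eta_N$ and $\Lambda=\Delta\ell_\eta$. Given the selection indicators, $\mathcal B$ is an i.i.d. sample whose density lies between $c\,g(e)$ and $C\,g(e)$. Expectations of pair functions below refer to two independent draws from this density, with the pilot held fixed.

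For a pair function $\Psi$, let $\Psi^*$ be its value after the two outcomes are exchanged. Separability gives

$$
E\Psi=E\{\sigma(\Lambda)\Psi+\sigma(-\Lambda)\Psi^*\}. \tag{A7}
$$

If $\Psi^*=-\Psi$, it follows that $E\{\sigma(-\Lambda)\Psi\}=0$. If $\Psi^*=\Psi\ge0$, it follows that

$$
E\{\sigma(-\Lambda)^2\Psi\}=E\{\sigma'(\Lambda)\Psi\}\asymp\int\min\{g(e_{11})g(e_{22}),g(e_{12})g(e_{21})\}\,\Psi. \tag{A8}
$$

*Step 1: the pilot.* For $\eta'\in\mathcal H(M)$, put $\Lambda'=\Delta\ell_{\eta'}$ and

$$
\varrho^2(\eta')=1-E\sqrt{\sigma(\Lambda')/\sigma(\Lambda)}.
$$

By (A7), this is the expected squared Hellinger distance between Bernoulli laws with log odds $\Lambda'$ and $\Lambda$. Differentiating $\sqrt{\sigma(\pm\,\cdot\,)}$ gives

$$
\varrho^2(\eta')\ge c\,E[\sigma'(\Lambda)\min\{(\Lambda'-\Lambda)^2,1\}].
$$

Let $W(\eta')$ be the average of $\frac12\log\{\sigma(\Lambda')/\sigma(\Lambda)\}$ over pairs in $\mathcal B_0$, and let $n_*=\lfloor|\mathcal B_0|/2\rfloor$. A pair average is an average, over permutations, of means of $n_*$ independent terms (Hoeffding, 1963). Jensen's inequality therefore gives

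$$
E\exp[n_*\{W(\eta')+\varrho^2(\eta')\}]\le1. \tag{A9}
$$

Choose $L=C\log n$ so that $\Pr(|Y|>L\mid\delta=1)\le n^{-4}$. A Hölder ball of order $s$ on $[0,1]^p$ has uniform $\varepsilon$-entropy $O(\varepsilon^{-p/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Thus the functions $\ell_{\eta'}$ on $\mathcal X\times[-L,L]$ have a uniform $1/n$-net of log cardinality at most $n^{0.1}(\log n)^C$.

Apply (A9) and a union bound on this net. Since $\log\sigma$ and $\sqrt\sigma$ are Lipschitz, with probability tending to one,

$$
W(\eta')+\varrho^2(\eta')\le n^{-0.9}(\log n)^C\quad\text{for all }\eta'\in\mathcal H(M).
$$

We have $W(\tilde\eta)\ge0$ and $|\tilde\Lambda-\Lambda|\le C(1+Y_1^2+Y_2^2)$. Hence, on this event,

$$
E\{\sigma'(\Lambda)(\tilde\Lambda-\Lambda)^2\}\le n^{-0.9}(\log n)^C. \tag{A10}
$$

We work on this event from now on.

By (A8) and (A10), every limit point $\eta'$ of $\tilde\eta$ satisfies $\Delta\ell_{\eta'}=\Delta\ell_{\eta_0}$. This is equation (A2), so the proof of Theorem 1 and the normalization (2) give $\eta'=\eta_0$. Thus $\tilde\eta\to\eta_0$.

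For $\xi=\tilde\eta-\eta$ and $\dot e=\dot\alpha y+\dot\beta$, Taylor's theorem gives

$$
\ell_{\tilde\eta}-\ell_\eta-\dot\ell_{\eta,\xi}=\psi'(e)\dot e+O(\dot e^2). \tag{A11}
$$

The squared $L^2(g(e)\,dx\,de)$ norm of this remainder is at most

$$
C\int(\dot\alpha^2+\dot\beta^2)\cdot\Big\{\int\psi'^2(1+e^2)g+\|\dot\alpha\|_\infty^2+\|\dot\beta\|_\infty^2\Big\}=o(\|\xi\|_{\eta,\mathbb R}^2),
$$

by dominated convergence. Lemma 1, (A8) and (A10) now give, for large $n$,

$$
\|\tilde\eta-\eta\|_{\eta,\mathbb R}\le n^{-0.44}. \tag{A12}
$$

*Step 2: uniform bounds.* Let $v$ have bounded derivatives of order $s$ on a unit cube in $\mathbb R^q$, with $\|v\|_2\le1$. Taylor approximation on cubes of side $\|v\|_2^{1/(s+q/2)}$ gives

$$
\|\partial^jv\|_\infty\le C\|v\|_2^{(s-j)/(s+q/2)},\qquad j=0,1.
$$

On the interval $J^+=\{\varphi\ge-0.52\log n-1\}$, (A12) implies $\|\tilde\varphi-\varphi\|_{L^2(J^+)}\le Cn^{-0.18}$. Therefore

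$$
\|\tilde\alpha-\alpha\|_\infty+\|\tilde\beta-\beta\|_\infty\le n^{-0.41},\qquad
\sup_{J^+}\{|\tilde\varphi-\varphi|+|\tilde\varphi'-\varphi'|\}\le n^{-0.15}. \tag{A13}
$$

Since $\tilde\varphi$ is monotone in each tail, $\{\varphi\ge-0.52\log n+1\}\subset J\subset J^+$. It follows that $J$ eventually contains every compact set, that $|J|\le C\log n$, and that $\int_{J^c}g\le Cn^{-0.52}$.

At all four points of a retained pair, $|y|\le C\log n$ and $|\ell_\eta-\ell_{\tilde\eta}|\le Cn^{-0.15}$. In particular, $|\Lambda-\tilde\Lambda|\le Cn^{-0.15}$ on retained pairs.

*Step 3: the update.* Give $\mathcal S$ the norm $|\xi|^2=E\{\sigma'(\tilde\Lambda)D(\xi)^2\}$. Step 2, (A8) and Lemma 1 applied at $\tilde\eta$ show that

$$
|\xi|^2\ge c\,I_{\tilde\eta,J}(\xi)\ge c\,\|\xi\|_{\eta,J}^2. \tag{A14}
$$

The dimension of $\mathcal S$ is $K\le n^{0.06}$. Since $g\ge cn^{-0.52}$ on $J$, equivalence of norms for polynomials on each cell gives

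$$
\|\dot\alpha\|_\infty+\|\dot\beta\|_\infty\le n^{0.03}|\xi|,\qquad
\sup_J|\psi|+\sup|D(\xi)|\le n^{0.29}|\xi|. \tag{A15}
$$

Choose an orthonormal basis of $\mathcal S$ and regard $D$ as a vector, so that $|D|\le n^{0.29}$. Put

$$
\widehat I=\mathbb U\{\sigma'(\tilde\Lambda)DD^\top\},\qquad S=\mathbb U\{\sigma(-\Lambda)D\}.
$$

Their means are the identity and zero, respectively, the latter because $D^*=-D$. Using $\operatorname{Var}(\mathbb U\Psi)\le2E\Psi^2/n_1$ and (A8), we obtain

$$
E\|\widehat I-\mathrm{Id}\|_{\rm F}^2\le CKn^{0.58-1}\le Cn^{-0.36},\qquad E|S|^2\le CK/n\le Cn^{-0.94}. \tag{A16}
$$

Piecewise Taylor approximation, followed by subtraction of constants, gives $\xi_0\in\mathcal S$ that is uniformly within $Cn^{-0.52}$ of $\eta-\tilde\eta$. Apply (A11) with $\eta$ and $\tilde\eta$ interchanged, and use (A13). On retained pairs,

$$
\Lambda-\tilde\Lambda=D(\xi_0)+O(n^{-0.51}).
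$$

As $|\sigma''|\le\sigma'$, on these pairs we have

$$
\sigma(-\tilde\Lambda)=\sigma(-\Lambda)+\sigma'(\tilde\Lambda)\{D(\xi_0)+\omega\},\qquad
|\omega|\le Cn^{-0.51}+Cn^{-0.15}|\Lambda-\tilde\Lambda|.
$$

Set $\omega=0$ on other pairs. By (A10), $E\{\sigma'(\tilde\Lambda)\omega^2\}\le Cn^{-1.02}$. Equation (3) becomes

$$
\hat\xi-\xi_0=\widehat I^{-1}S+\widehat I^{-1}\mathbb U\{\sigma'(\tilde\Lambda)D\omega\}.
$$

The last term is a weighted least squares fit of $\omega$, so its $\widehat I$-norm is at most $[\mathbb U\{\sigma'(\tilde\Lambda)\omega^2\}]^{1/2}$. Together with (A16), this gives

$$
|\hat\xi-\xi_0-S|=O_P(n^{-0.51}),\qquad|\hat\xi-\xi_0|=O_P(n^{-0.47}). \tag{A17}
$$

By (A14) and (A15), it follows that

$$
\begin{gathered}
\|\hat\eta-\eta\|_{\eta,J}=O_P(n^{-0.47}),\qquad \sup_J|\hat\varphi-\varphi|=O_P(n^{-0.18}),\\
\|\hat\alpha-\alpha\|_\infty+\|\hat\beta-\beta\|_\infty=O_P(n^{-0.44}).
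\end{gathered} \tag{A18}
$$

*Step 4: linearization.* Expand the exponential and the normalizing constant in $\widehat G$. By (A18) and the bound on $\int_{J^c}g$, uniformly in $x$,

$$
\widehat G(\widehat R_t)-G(R_t)=g(R_t)(\widehat R_t-R_t)+\int_J\{\mathbb 1(e\le R_t)-G(R_t)\}(\hat\varphi-\varphi)g+O_P(n^{-0.52}).
$$

Let $L_t^{\mathcal A}$ be (5) with the true $g,G,R_t$. Let $L_t$ be the same functional with $\widehat E_{\mathcal A}$ replaced by the superpopulation mean over $X$. Then

$$
\widehat F(t)=\widehat E_{\mathcal A}G(R_t)+L_t^{\mathcal A}(\hat\xi-\xi_0)+O_P(n^{-0.52}).
$$

By (A14), the dual norm of $L_t$ is bounded. Moreover,

$$
|L_t^{\mathcal A}-L_t|=O_P(n^{0.06}n_A^{-1/2})=o_P(1). \tag{A19}
$$

For the $\psi$ component, (A19) follows by applying Assumption 3A to $\mathbb 1(e\le R_t)-G(R_t)$ and integrating the squared error against $g(e)$. For the other components, apply 3A to $g(R_t)$ times each member of a cellwise orthonormal basis. There are at most $n^{0.06}$ members, each with squared supremum at most $n^{0.06}$. The basis may be treated as nonrandom, since with probability tending to one $w$ takes one of two nonrandom values.

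Let $\xi_t\in\mathcal S$ represent $L_t$, so that $|\xi_t|\le C$, and put $\Psi=\sigma(-\Lambda)D(\xi_t)$. Then $L_t(S)=\mathbb U\Psi$, with

$$
E\Psi=0,\qquad E\Psi^2\le C,\qquad|\Psi|\le Cn^{0.29}.
$$

Define $\zeta(X_1,Y_1)=2E(\Psi\mid X_1,Y_1)$. The Hoeffding decomposition gives $\mathbb U\Psi=n_1^{-1}\sum_j\zeta(X_j,Y_j)+O_P(1/n)$. Combining this with (A17) and (A19) proves (6).

*Step 5: normality.* Put $V_B=E\zeta^2$, which is bounded. For a lower bound, take $\xi_1=(0,0,e-\frac12)\in\mathcal S$ and $v=\dot\ell_{\tilde\eta,\xi_1}$. Both $|\xi_1|$ and $Ev^2$ are bounded. By (A7),

$$
E(\zeta v)=E[\Psi\{v(X_1,Y_1)+v(X_2,Y_2)\}]=E\{\sigma'(\Lambda)D(\xi_t)D(\xi_1)\}=L_t(\xi_1)+o(1).
$$

The right side converges to the superpopulation mean of $\operatorname{Cov}[\mathbb 1\{\epsilon\le R_t(X)\},\epsilon\mid X]$ under $\eta_0$, which is strictly negative. Thus $V_B\ge c$ by the Cauchy–Schwarz inequality.

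Since $\sup|\zeta|=o(\sqrt n)$, Lindeberg's theorem applies to the sum in (6), given the indicators and $\mathcal B_0$. The function $G(R_t)$ converges uniformly to a limit that is nonconstant by nondegeneracy. Assumption 3 therefore gives a normal limit for the design error, conditionally on the whole population and $\mathcal B$. Iterating conditional characteristic functions shows that the two standardized errors are asymptotically independent.

Both $F_N(t)$ and $N^{-1}\sum_uG\{R_t(X_u)\}$ equal $F(t)+O_P(N^{-1/2})$. This proves the stated rate. When $\min(n_A,n_B)/N\to0$, it also proves normality with variance $V_A/n_A+V_B/n_1$.

*Step 6: variance estimation.* By (A18), $\widehat G(\widehat R_t)-G(R_t)\to0$ uniformly in probability. The square root of $\widehat V_A$ is a seminorm bounded by $C\|\cdot\|_\infty$, so the design variance is estimated consistently.

By (A14), (A15) and (A18), $|\widehat L_t-L_t^{\mathcal A}|=o_P(1)$. Then (A16) and (A19) give $|\hat\xi_t-\xi_t|=o_P(1)$. The calculation in (A16), together with (A8), also shows that

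$$
\mathbb U\{\sigma(-\Lambda)^2DD^\top\}=\mathrm{Id}+o_P(1)
$$

in operator norm. Since $\sigma(-\tilde\Lambda)/\sigma(-\Lambda)\to1$ uniformly on retained pairs, $\mathbb U(\widehat\Psi-\Psi)^2=o_P(1)$.

Each row mean of $\Psi_{ij}$ differs from $\zeta(X_i,Y_i)/2$ with mean squared error $O(1/n)$. Finally, the sample mean of $\zeta^2$ has variance at most $Cn^{0.58-1}$. Hence $\widehat V_B(t)-V_B=o_P(1)$. ∎

***Proof of Theorem 3.*** Let $T=F^{-1}(\tau)$, which converges as $N\to\infty$. The functions $t\mapsto\alpha(x)g\{R_t(x)\}$ are uniformly Lipschitz on compact sets. Assumption 3A and (A18) therefore show that $\hat f-F'\to0$ in probability, uniformly on compact sets. The limit of $F'$ is positive and continuous.

Since $\widehat F$ is absolutely continuous with density $\hat f$, Theorem 2 at $t=T$ gives

$$
\widehat T(\tau)-T=-\frac{\widehat F(T)-F(T)}{F'(T)}\{1+o_P(1)\}.
$$

In particular, $\widehat T(\tau)-T=O_P(n^{-1/8})$ by Assumption 3. From (5), (A14) and (A15),

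$$
|\widehat L_{\widehat T(\tau)}-\widehat L_T|\le C|\widehat T(\tau)-T|^{1/2}+Cn^{0.03}|\widehat T(\tau)-T|+o_P(1)=o_P(1).
$$

Step 6 of the preceding proof thus gives $\widehat V\{\widehat T(\tau)\}/\widehat V(T)\to1$ in probability. The result follows because $T_N(\tau)-T$ and $F_N(T)-F(T)$ are both $O_P(N^{-1/2})$. ∎

***Proof of Theorem 4.*** Let $f_0$ be the baseline conditional density. We construct $f_N$ and $b_N$, and set

$$
a_N(x)^{-1}=\int b_N(y)f_N(y\mid x)\,dy.
$$

The covariates, the selection indicators and $\mathcal A$ then have the same joint law under both specifications. Under the alternative, selected outcomes have conditional density $a_Nb_Nf_N$. For the first claim, it suffices that its squared Hellinger distance from $f_0$ be $o(1/\bar n)$ uniformly in $x$.

Suppose first that $\nu$ is constant or $g$ is normal. Let
$$f_N(y\mid x)\propto\exp(\lambda_Ny)f_0(y\mid x).$$
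If $\nu$ is constant, this adds a linear function to $\varphi$. If $g$ is normal, it adds $\lambda_N\operatorname{Var}(\epsilon)\nu^2$ to $m$. After imposing (2), in either case $\eta_N\to\eta_0$ and $\eta_N\in\mathcal H(M)$ for large $N$.

Let $[y]_L$ be $y$ truncated to $[-L,L]$, where $L=C\log\bar n$, and put $b_N(y)=\exp(-\lambda_N[y]_L)$. Then $a_N,b_N\to1$ uniformly. The selected density is proportional to $f_0\exp\{\lambda_N(y-[y]_L)\}$. For large $C$, the exponential tails of $f_0$ put it within $O(\bar n^{-2})$ of $f_0$ in $L^1$. Meanwhile, $F(t)$ changes by

$$
\lambda_N\,E\operatorname{Cov}\{\mathbb 1(Y\le t),Y\mid X\}+o(\lambda_N),
$$

and the covariance is strictly negative.

In the remaining case, linear dependence gives $m+\nu e_0\equiv y_0$ for some $e_0,y_0$. Thus $Y>y_0$ exactly when $\epsilon>e_0$. Let $\chi$ be a smooth nondecreasing function equal to zero on $(-\infty,-1]$ and to one on $[1,\infty)$. With $w_N=\bar n^{-1/(2s+1)}$, keep $m,\nu$ fixed and put

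$$
\varphi_N(e)=\varphi(e)+\lambda_N\chi\{(e-e_0)/w_N\}+\text{constant},\qquad
b_N(y)=\exp\{-\lambda_N\mathbb 1(y>y_0)\}.
$$

Since $\lambda_Nw_N^{-s}\to0$, again $\eta_N\to\eta_0$ within $\mathcal H(M)$. The two perturbations cancel except where $|e-e_0|\le w_N$. The squared Hellinger distance is therefore $O(\lambda_N^2w_N)=o(1/\bar n)$. The change in $F(t)$ is

$$
\lambda_N\,E\operatorname{Cov}[\mathbb 1\{\epsilon\le R_t(X)\},\mathbb 1(\epsilon>e_0)\mid X]+o(\lambda_N),
$$

and this covariance is also strictly negative.

Under both specifications, $F_N(t)-F(t)=O_P(N^{-1/2})=o_P(\lambda_N)$. An estimator with error $o_P(\lambda_N)$ under both would distinguish them with vanishing error probabilities, contradicting the first claim. ∎
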